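# ON THE OPTIMAL STABILITY OF THE GENERALIZED PORTRAIT

Claude

*Autonomous unpublished manuscript*

The displacement of a perceptron's weights under a small displacement of all its training vectors is studied in infinite-dimensional Hilbert space. For one pattern, with a given lower bound on the recognition threshold, the generalized portrait is shown to have exactly the least modulus of continuity among all rules that depend only on the set of training vectors and bring each of them to unit threshold. For vectors of unrestricted length, and displacements not exceeding the margin, the same is proved for the maximum-margin hyperplane, even against rules that use the order of the vectors. For thresholds at most 1/5, the least modulus with finitely many vectors and neurons is found to within absolute constants.

## 1. Introduction

In 1964 Vapnik and Chervonenkis [1] described a perceptron whose weights, the generalized portrait, solve a quadratic extremal problem. The maximum-margin hyperplane of the support vector machine [2] descends from this construction.

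The proof of Proposition 2 in [1] displaces every training vector slightly and appeals to the continuity of the portrait. This continuity is weak: a displacement δ can move the portrait by an amount of order $\sqrt\delta$. The training inequalities, however, admit a whole convex region of weights. One might expect a smoothed or averaged choice from this region to be less sensitive. The present article determines how much can be gained by any such choice.

The square-root behavior of particular maps is classical. It is known for nearest points of convex sets [3], and Szeptycki and Van Vleck [4] calculated the moduli of continuity of the nearest point and of the Chebyshev center. For arbitrary maps, the known results concern impossibility or orders of growth. A point cannot be selected from every bounded closed convex set of an infinite-dimensional Hilbert space in a Lipschitz manner, and in dimension $m$ the best constant has order $\sqrt m$ [5, 6]. Enflo's inequality on the cube [7] is a standard obstruction to Hölder exponents above 1/2; for related results on approximation and extension see [8, 9]. Lower bounds for smooth substitutes of the maximum are given in [10].

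To the author's knowledge, the exact least modulus over all learning rules has not been found before. Let the weights be normalized, as in conditions (3) of [1], so that the threshold is 1. The results are as follows.

a) Let unit vectors of one pattern have a portrait with recognition threshold at least $\gamma=\cos\rho$, both before and after each is turned through an angle at most $\delta<\pi/2-\rho$. Among rules depending only on the set of vectors, the least worst-case displacement of the weights is exactly

$$\Omega(\rho,\delta)=\sqrt{\frac{2\,[\cos\rho-\cos(\rho+\delta)]}{\cos^3\rho}}, \tag{1}$$

and the portrait attains it (Proposition 4).

b) A rule that also uses the order and multiplicities of the vectors has modulus at least $\Omega\sin\rho$ if $\gamma\le1/\sqrt2$. If $\gamma>1/\sqrt2$, such a rule can be Lipschitz (Proposition 6).

c) For two classes of vectors of unrestricted length, with margin at least γ and displacements at most $\delta\le\gamma$, the least modulus over all rules is exactly $\sqrt{2\delta/\gamma^3}$. The maximum-margin hyperplane attains it (Proposition 7).

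d) In the two-sided problem of [1], with the threshold bounded below and the total size of the negative coefficients bounded above, the portrait has the best constant among all rules as $\delta\to0$ (Proposition 8).

In these statements neither the dimension nor the number of vectors is bounded. Bounds on them are considered in Section 7. Throughout, the vectors have arbitrary real coordinates; no lower bound is claimed for binary neuron outputs.

## 2. Learning Rules

Let $H$ be an infinite-dimensional real Hilbert space. A *training sequence* $S$ consists of unit vectors $X_1,\dots,X_l$ of a given pattern ($l\ge1$) and unit vectors $Y_1,\dots,Y_p$ of other patterns ($p\ge0$). Repetitions are allowed. A vector φ is *acceptable* if

$$(X_i,\varphi)\ge1,\qquad (Y_j,\varphi)\le1\qquad\text{for all } i,j .$$

The portrait $\varphi(S)$ is the acceptable vector of least norm. It is the vector $\varphi'$ of [1], and the recognition threshold is $1/\|\varphi(S)\|$. By the Kuhn–Tucker conditions (Propositions 2 and 3 of [1]), an acceptable φ is the portrait if and only if

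$$\varphi=\sum\alpha_iX_i+\sum\beta_jY_j,\qquad\alpha_i\ge0,\quad\beta_j\le0, \tag{2}$$

where only vectors whose scalar product with φ equals 1 have nonzero coefficients. In that case $\|\varphi\|^2=\sum\alpha_i+\sum\beta_j$.

Fix $0<\rho<\pi/2$ and put $\gamma=\cos\rho$. Two classes of sequences will be used.

The class $\mathcal A(\rho)$ consists of the sequences with $p=0$ and threshold at least γ. It also describes the separation of two classes by a hyperplane through the origin with margin γ, after the signs of one class are reversed.

The class $\mathcal B(\rho,B)$ consists of the sequences, with any $p$, that have threshold at least γ and an expansion (2) with $\sum|\beta_j|\le B$.

A *rule* on a class is any map $F$ assigning an acceptable vector to each sequence of the class. No bound on its norm is assumed. A *set rule* is one that depends only on the sets $\{X_i\}$ and $\{Y_j\}$. The portrait is a set rule, as is every rule determined by the region of acceptable vectors.

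Two sequences are *δ-close* if they have the same $l$ and $p$, and corresponding vectors form angles at most δ. The *modulus* of a rule is

$$\omega(F,\delta)=\sup\|F(S)-F(S')\|,$$

the supremum being taken over δ-close sequences of the class.

Randomization does not affect the lower bounds below. If the output is random and integrable, its mean is acceptable, and $\|\mathsf EF(S)-\mathsf EF(S')\|\le\mathsf E\|F(S)-F(S')\|$ under every coupling.

For $0<\delta<\pi/2-\rho$ write

$$q=\frac{\cos(\rho+\delta)}{\cos\rho}=\cos\delta-\tan\rho\,\sin\delta . \tag{3}$$

Then $0<q<1$ and $\Omega=\gamma^{-1}\sqrt{2(1-q)}$.

**Proposition 1.** *Let $0<\delta<\pi/2-\rho$. On $\mathcal A(\rho)$ the portrait has $\omega\le\Omega$. If also $\delta\le\rho$, then on $\mathcal B(\rho,B)$ it has*

$$\omega^2\le\Omega^2+4B\tan\rho\,\sin\delta .$$

The argument is a quantitative form of the uniqueness proof in [1]. Let φ and $\varphi'$ be the portraits of δ-close sequences $S$ and $S'$. Write $\|\varphi\|=1/\cos\sigma$, where $0\le\sigma\le\rho$. The angle between $X_i$ and φ is at most σ, so

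$$(X_i',\varphi)\ge\cos\delta-\tan\sigma\sin\delta\ge q .$$

The angle between $Y_j$ and φ is at least σ. Hence $(Y_j',\varphi)\le\cos\delta+\tan\sigma\sin\delta$ if $\sigma\ge\delta$, and $(Y_j',\varphi)\le1/\cos\delta=\cos\delta+\tan\delta\sin\delta$ otherwise. For $\delta\le\rho$ both bounds are at most $q+2\tan\rho\sin\delta$.

Multiplying the expansion (2) of $\varphi'$ by φ gives

$$(\varphi,\varphi')\ge q\|\varphi'\|^2-2B\tan\rho\sin\delta .$$

The same holds with the sequences interchanged. Therefore

$$\|\varphi-\varphi'\|^2\le(1-q)\left(\|\varphi\|^2+\|\varphi'\|^2\right)+4B\tan\rho\sin\delta .$$

Both norms are at most $1/\gamma$, and for $p=0$ the terms containing $B$ are absent. This proves the proposition.

## 3. Scheme of the Lower Bounds

Two nearby sequences with a margin have a common acceptable vector, so no single pair can defeat all rules. Sequences will instead be placed at the vertices of a graph, with close sequences at adjacent vertices. Acceptability will force the weights at a vertex $x$ to have a large component along a unit vector $g_x$. The following averaging inequality then supplies an edge on which the weights move far.

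**Proposition 2.** *Let every vertex of a finite graph have degree $k$. Let unit vectors $g_x$ satisfy $(g_x,g_y)=q<1$ on all edges, and put $r_x=k^{-1}\sum_{y\sim x}g_y-qg_x$. If $(F_x,g_x)\ge w$ for all $x$, then on some edge*

$$\|F_x-F_y\|\ge\sqrt{2(1-q)}\left[w-\frac{\max_z\|F_z\|\,\|r_z\|}{1-q}\right]. \tag{4}$$

The mean of $(F_x-F_y,\,g_x-g_y)$ over ordered adjacent pairs is twice the mean of $(F_x,\,g_x-g_y)$. It therefore equals twice the mean over $x$ of

$$(1-q)(F_x,g_x)-(F_x,r_x).$$

Since $\|g_x-g_y\|=\sqrt{2(1-q)}$, the Cauchy–Schwarz inequality gives (4).

Two systems of vectors will be needed.

*The ordinary cube.* The vertices are the points $x\in\{\pm k^{-1/2}\}^k$, and $g_x=x$. Here $q=1-2/k$ and $r_x=0$. Thus $(F_x,x)\ge w$ for all $x$ implies that on some edge

$$\|F_x-F_y\|\ge2w/\sqrt k . \tag{5}$$

This case also follows from Enflo's inequality [7].

*Product vectors.* Take $q$ from (3), and unit vectors $h_0,h_1$ with $(h_0,h_1)=q$. To a binary word $a$ assign the tensor product $g(a)=h_{a_1}\otimes h_{a_2}\otimes\cdots$. For words of equal length at Hamming distance $d(a,a')$,

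$$(g(a),g(a'))=q^{d(a,a')} . \tag{6}$$

Suppose words are attached to the vertices of a graph of degree $k$ so that adjacent vertices have words at distance 1, and distinct neighbors of a vertex have words at distance 2. Then

$$\|r_x\|^2=\frac1k+\left(1-\frac1k\right)q^2-q^2=\frac{1-q^2}{k}. \tag{7}$$

For bounded $F$, the last term in (4) therefore vanishes as $k\to\infty$. Boundedness need not be assumed.

**Proposition 3.** *A rule on $\mathcal A(\rho)$ with $\omega(F,\delta)<\infty$ for some $\delta>0$ is bounded on $\mathcal A(\rho)$.*

Given $S$, move all its vectors along great circles to the direction of $\varphi(S)$. Then move their common value to $-F(S)/\|F(S)\|$. The sequence remains in $\mathcal A(\rho)$, and the motion can be divided into $M=\lceil\rho/\delta\rceil+\lceil\pi/\delta\rceil$ steps of size at most δ. At the end the output has a negative component along $F(S)$. Hence $\|F(S)\|\le M\omega(F,\delta)$.

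In the constructions below, $e$ and $f$ are unit vectors orthogonal to each other and to all the $g_x$.

## 4. Learning from Sets. Calculation of the Least Modulus

**Proposition 4.** *Let $0<\delta<\pi/2-\rho$. Every set rule on $\mathcal A(\rho)$ has $\omega(F,\delta)\ge\Omega(\rho,\delta)$. Equality holds for the portrait, simultaneously for all such ρ and δ.*

We may assume $\omega(F,\delta)<\infty$, so that $F$ is bounded. Fix $0<\delta_1<\delta$, and let $q$ be given by (3) with $\delta_1$ in place of δ. On the cube $\{0,1\}^k$ take the product vectors $g_x=g(x)$.

Let $Z_x$ be the compact set of unit vectors

$$z=\sum_yc_yg_y+tf,\qquad c_y\ge0,\quad t\in\mathbb R,$$

for which $(z,g_x)\ge\gamma$.

Let $x'$ be adjacent to $x$. By (6), $(g_y,g_{x'})\ge q\,(g_y,g_x)$ for every $y$. Since the $c_y$ are nonnegative, each $z\in Z_x$ satisfies

$$(z,g_{x'})\ge q\gamma=\cos(\rho+\delta_1).$$

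A turn toward $g_{x'}$ through at most $\delta_1$ thus brings $z$ within angle ρ of $g_{x'}$. The resulting vector is a nonnegative combination of $z$ and $g_{x'}$, and so belongs to $Z_{x'}$.

Choose in each $Z_x$ a finite angular $(\delta-\delta_1)$-net $S_x$ containing the two vectors $\gamma g_x\pm f\sin\rho$. The vector $g_x/\gamma$ is acceptable for $S_x$, so $S_x\in\mathcal A(\rho)$.

For adjacent $x$ and $x'$, each vector of either net is within angle δ of a vector of the other. Listing all pairs at angle at most δ presents $S_x$ and $S_{x'}$ as δ-close sequences. Since $F$ is a set rule,

$$\|F(S_x)-F(S_{x'})\|\le\omega(F,\delta).$$

Adding the inequalities of acceptability for $\gamma g_x\pm f\sin\rho$ gives $(F(S_x),g_x)\ge1/\gamma$. Now apply (4) and (7), and let $k\to\infty$. We obtain

$$\omega(F,\delta)\ge\gamma^{-1}\sqrt{2(1-q)}=\Omega(\rho,\delta_1).$$

Letting $\delta_1\to\delta$ proves the lower bound. Equality for the portrait follows from Proposition 1.

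The same reasoning applies with balls in place of spherical caps. By [4], the Chebyshev centers of two compact sets in $H$, with circumradii at most $r$ and Hausdorff distance at most δ, differ by at most $\sqrt{\delta(2r+\delta)}$. This bound cannot be improved by choosing any other point.

**Proposition 5.** *Let $r,\delta>0$, and let $F$ select a point from each nonempty compact convex set in $H$ of circumradius at most $r$. Then the supremum of $\|F(K)-F(K')\|$ over pairs at Hausdorff distance at most δ is at least $\sqrt{\delta(2r+\delta)}$.*

Put $a=\sqrt{\delta(2r+\delta)}$. For each vertex $v$ of the solid cube $[-a/2,a/2]^k$, let $K_v$ be the part of the cube within distance $r$ of $v$. If $z\in K_v$ and $v'$ is adjacent to $v$, then

$$\|z-v'\|^2\le r^2+a^2=(r+\delta)^2 .$$

Moving $z$ toward $v'$ shows that $K_v$ and $K_{v'}$ are at Hausdorff distance at most δ. Also $(F(K_v),v/\|v\|)\ge a\sqrt k/2-r$. By (5), the selected point moves by at least $a-2r/\sqrt k$ on some edge. It remains to let $k\to\infty$.

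## 5. Learning from Sequences

Iterative methods usually depend on the order of presentation, and Proposition 4 does not apply to them. To treat such rules, each numbered training vector must be given a consistent position at every vertex of the graph.

**Proposition 6.** *Let $0<\delta<\pi/2-\rho$. If $\rho\ge\pi/4$, every rule on $\mathcal A(\rho)$ has*

$$\omega(F,\delta)\ge\Omega(\rho,\delta)\sin\rho . \tag{8}$$

*If $\rho<\pi/4$, there is a rule with $\omega(F,\delta)\le\delta/\cos2\rho$.*

Any two vectors of a sequence in $\mathcal A(\rho)$ form an angle at most $2\rho$. For $\rho<\pi/4$ it therefore suffices to take $F(S)=X_1/\cos2\rho$.

Now let $\rho\ge\pi/4$. As before, $F$ may be assumed bounded.

*An auxiliary recursion.* With $q$ from (3), put $a_0=0$, and define $\tau_s\in[0,\delta]$ and $a_{s+1}$ by

$$\cos(\rho+\tau_s)=\gamma\,[q+(1-q)a_s],\qquad a_{s+1}=\frac{a_s\sin\rho+\gamma\sin\tau_s}{\sin(\rho+\tau_s)} . \tag{9}$$

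If $0\le a_s\le1$, then $\tau_s$ exists, and $\cos\tau_s\ge\cos(\rho+\tau_s)/\gamma\ge a_s$. Moreover,

$$1-a_{s+1}=(\cos\tau_s-a_s)\,\frac{\sin\rho}{\sin(\rho+\tau_s)} .$$

Hence $a_s\le a_{s+1}\le1$. If the limit of $a_s$ were less than 1, the $\tau_s$ would be bounded away from zero, and the last formula would make $1-a_s$ decrease geometrically. Thus $a_s\to1$. Fix $N$ with $a_N\ge\cos\delta$.

*The graph.* For every $k\ge3$ there is a finite simple graph Γ of degree $k$ with no cycles of length at most $2N+1$ [11]. We use a covering of Γ with group $\mathbb Z_2^{E(\Gamma)}$. Coverings of this kind were used for embedding graphs of large girth in [12, 13].

The vertices of the covering $G$ are pairs $(v,a)$, where $v$ is a vertex of Γ and $a$ is a binary word indexed by the edges of Γ. Two pairs $(v,a)$ and $(v',a')$ are adjacent if $vv'$ is an edge of Γ and the words differ exactly at that edge. The graph $G$ has degree $k$. Put $g_{(v,a)}=g(a)$.

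A walk in $G$ of length $s\le2N+1$ without immediate returns projects to a walk in Γ with distinct edges. The words at its ends are therefore at distance $s$, and the corresponding vectors have scalar product $q^s$. In particular, (7) holds, and every ball of radius $N$ in $G$ induces a tree.

*The training vectors.* Put

$$u_x=\gamma e+g_x\sin\rho .$$

For each vertex $y$ and each sign we construct unit vectors $z_y^\pm(x)$, $x\in G$. They will satisfy $(z_y^\pm(x),u_x)=\gamma$ and will turn by at most δ along each edge.

At $x=y$ take

$$z_0=g_y\cot\rho\pm f\sqrt{1-\cot^2\rho}. \tag{10}$$

This is possible because $\rho\ge\pi/4$. We have $(z_0,u_y)=\gamma$ and $(z_0,e)=a_0$.

Let $y=x_0,x_1,\dots,x_N$ be a path leading away from $y$ in its ball. Suppose the unit vector $z_s$ assigned to $x_s$ lies in the span of $e,f,g_{x_0},\dots,g_{x_s}$, and that $(z_s,u_{x_s})=\gamma$ and $(z_s,e)=a_s$. For $j\le s$ we have $(g_{x_j},g_{x_{s+1}})=q\,(g_{x_j},g_{x_s})$. Consequently

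$$(z_s,u_{x_{s+1}})=\gamma a_s+q(\gamma-\gamma a_s)=\cos(\rho+\tau_s).$$

Turn $z_s$ toward $u_{x_{s+1}}$ through the angle $\tau_s\le\delta$:

$$z_{s+1}=\frac{z_s\sin\rho+u_{x_{s+1}}\sin\tau_s}{\sin(\rho+\tau_s)} .$$

This unit vector has $(z_{s+1},u_{x_{s+1}})=\gamma$, and $(z_{s+1},e)=a_{s+1}$ by (9). The induction thus continues. Since the ball is a tree, it defines $z_y^\pm$ unambiguously on the ball.

Outside the ball put $z_y^\pm(x)=e$; here too $(e,u_x)=\gamma$. An edge leaving the ball begins at depth $N$, where the angle to $e$ is at most δ by the choice of $N$. The required properties therefore hold on all of $G$.

*Application of Proposition 2.* Let $S_x$ list the vectors $z_y^\pm(x)$ in one fixed order of the pairs $(y,\pm)$. The vector $u_x/\gamma$ is acceptable, so $S_x\in\mathcal A(\rho)$. Sequences at adjacent vertices are δ-close.

The sequence $S_x$ contains the two vectors (10) with $y=x$. Hence $(F(S_x),g_x)\ge\tan\rho$. Applying (4) and (7), and letting $k\to\infty$, we obtain

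$$\omega(F,\delta)\ge\tan\rho\,\sqrt{2(1-q)}=\Omega\sin\rho .$$

This completes the proof.

For arbitrary rules and $\rho\ge\pi/4$, the least modulus thus lies between $\Omega\sin\rho$ and Ω. Its exact value is not determined here. The factor $\sin\rho$ tends to 1 as the threshold decreases, and this gives an exact answer for the usual support vector machine.

Consider finite sequences of points $x_i\in H$, of any length, with labels $y_i=\pm1$, both labels being present. A rule now returns a vector ψ and a number $b$ such that

$$y_i\,[(\psi,x_i)+b]\ge1\qquad\text{for all } i. \tag{11}$$

The margin is at least γ if (11) has a solution with $\|\psi\|\le1/\gamma$; here γ is any positive number. The maximum-margin rule minimizes $\|\psi\|$. The modulus is the supremum of $\|\psi-\psi'\|$ over pairs of sequences of margin at least γ that have the same labels and satisfy $\|x_i-x_i'\|\le\delta$.

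**Proposition 7.** *For $0<\delta\le\gamma$, the least modulus over all rules satisfying (11) is $\sqrt{2\delta/\gamma^3}$. It is attained by the maximum-margin rule.*

For this rule the Kuhn–Tucker conditions give $\psi'=\sum\alpha_i'y_ix_i'$, where $\alpha_i'\ge0$, $\sum\alpha_i'y_i=0$ and $\sum\alpha_i'=\|\psi'\|^2$. Hence

$$(\psi,\psi')=\sum\alpha_i'y_i\,[(\psi,x_i')+b]\ge(1-\delta/\gamma)\|\psi'\|^2 .$$

Adding the symmetric inequality gives $\|\psi-\psi'\|^2\le2\delta/\gamma^3$.

Conversely, take any rule. Let $R\ge\sqrt2\,\gamma$ and $\cos\rho=\gamma/R$. To $S\in\mathcal A(\rho)$ assign the points $RX_i$ with label $+1$ and the points $-RX_i$ with label $-1$. Their margin is at least γ.

Adding (11) for two opposite points shows that $F(S)=R\psi$ is a rule on $\mathcal A(\rho)$. Sequences that are $(\delta/R)$-close give points displaced by at most δ, and $\delta/R<\arcsin(\gamma/R)=\pi/2-\rho$. By (8), the modulus of the given rule is at least

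$$\frac{\tan\rho}{R}\sqrt{2\left(1-\cos\frac\delta R+\tan\rho\,\sin\frac\delta R\right)} .$$

As $R\to\infty$ we have $R^{-1}\tan\rho\to1/\gamma$, and this expression tends to $\sqrt{2\delta/\gamma^3}$.

## 6. Recognition in the Presence of Other Patterns

We return to unit vectors and to the class $\mathcal B(\rho,B)$, $B\ge0$. Put $L=\gamma^{-2}+2B$. By Proposition 1 the portrait satisfies

$$\limsup_{\delta\to0}\ \omega^2/\delta\le2L\tan\rho . \tag{12}$$

In this problem both patterns may touch the threshold, and the acceptable region may have no interior. The lower bound does not rely on such degeneracy. Say that a sequence has *gap* μ if some ψ with $\|\psi\|\le2/\gamma$ satisfies $(X_i,\psi)\ge1+\mu$ and $(Y_j,\psi)\le1-\mu$ for all $i,j$.

**Proposition 8.** *For every $0<\eta\le1$ there is $\mu=\mu(\rho,B,\eta)>0$ such that every rule on the sequences of $\mathcal B(\rho,B)$ with gap μ satisfies*

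$$\liminf_{\delta\to0}\ \frac{\omega(F,\delta)^2}{\delta}\ge\frac{2L\tan\rho}{(1+\eta)^2}.$$

*In particular, no rule on $\mathcal B(\rho,B)$ improves the constant in (12).*

Take a small $w>0$, to be fixed independently of $k$, and put $t=\sqrt{\gamma^{-2}-w^2}$ and $b=w/L$. For vertices $x,y$ of the ordinary cube write

$$h=(1+\eta)(x,y)-\eta\in[-3,1].$$

Let $S_x$ consist of the vectors

$$X_y^\pm=\frac{1-wbh}{t}\,e+by\pm cf,\qquad Y_y^\pm=\frac{1+wbh}{t}\,e-by\pm c'f,$$

where $y$ runs over the vertices and $c,c'>0$ are chosen to make each vector a unit vector. As $w\to0$, we have $b\to0$ and the coefficients of $e$ tend to γ, uniformly in $k,x,y$. For small $w$ the vectors are therefore defined, and $wb<1$.

The vector $\varphi_x=te+wx$ has norm $1/\gamma$. Its products with $X_y^\pm$ and $Y_y^\pm$ are respectively

$$1+\eta wb\,[1-(x,y)]\qquad\text{and}\qquad1-\eta wb\,[1-(x,y)].$$

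Thus it is acceptable, with equality for $y=x$. The means of the two pairs with $y=x$ are

$$\bar X=\frac{1-wb}{t}\,e+bx,\qquad\bar Y=\frac{1+wb}{t}\,e-bx .$$

Direct substitution gives $(\gamma^{-2}+B)\bar X-B\bar Y=\varphi_x$. By (2), $\varphi_x$ is the portrait and $S_x\in\mathcal B(\rho,B)$. The vector $\psi=te+(1+\eta)wx$ shows that $S_x$ has gap $\mu=\eta wb$.

Every acceptable $F$ satisfies

$$2b\,(F,x)=(1+wb)(F,\bar X)-(1-wb)(F,\bar Y)\ge2wb .$$

By (5), the output of any rule moves by at least $2w/\sqrt k$ on some edge.

Along an edge, the coefficient $a$ of $e$ in a training vector changes by $2(1+\eta)wb/(kt)$. As $a$ varies, the vector moves on the sphere with speed $\sqrt{(1-b^2)/(1-a^2-b^2)}$. As $w\to0$, this speed divided by $t$ tends uniformly to $\cot\rho$. We can therefore fix $w$ so small that, for every $k$, sequences at adjacent vertices are $\delta_k$-close, where

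$$\delta_k=\frac{2(1+\eta)^2w^2}{kL\tan\rho}.$$

Then

$$\omega(F,\delta_k)^2\ge\frac{4w^2}{k}=\frac{2L\tan\rho}{(1+\eta)^2}\,\delta_k .$$

Since ω is nondecreasing and $\delta_{k+1}/\delta_k\to1$, the proposition follows.

## 7. Finite Numbers of Objects and Neurons

It remains to find how large a machine must be for the square-root law to be unavoidable. Let $\omega^*$ be the infimum of $\omega(F,\delta)$ over all rules on the sequences of $\mathcal A(\rho)$ that have length $n$ and lie in a fixed $m$-dimensional space $E_m$.

**Proposition 9.** *Let $0<\delta\le\gamma\le1/5$, $n\ge4$ and $m\ge3$. To within absolute constant factors,*

$$\omega^*\asymp\min\left\{\sqrt{\frac{\delta}{\gamma^3}},\ \ \frac{\delta\sqrt m}{\gamma^2},\ \ \frac{\delta\sqrt{\ln n}}{\gamma^2}\right\}. \tag{13}$$

*The lower bound.* Put $k=\min\{m-2,\ \lfloor\log_2n\rfloor-1,\ \lfloor\gamma/\delta\rfloor\}\ge1$. For a point $x$ of the solid cube $[-k^{-1/2},k^{-1/2}]^k$, let $S_x$ consist of the unit vectors

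$$\sqrt2\,\gamma\,\bigl[\,y+(1-(x,y))\,e\,\bigr]\pm cf,$$

where $y$ runs over the vertices. Repeat the first vector to bring the length to $n$. The first summand has squared norm at most $10\gamma^2\le1/2$, so $c^2\ge1/2$. The vector $(e+x)/(\sqrt2\,\gamma)$ is acceptable and has norm at most $1/\gamma$. Thus $S_x$ belongs to the class considered.

At a vertex $x$, the pair with $y=x$ forces $(F(S_x),x)\ge1/(\sqrt2\,\gamma)$. By (5), the outputs at the ends of some edge differ by at least $\sqrt2/(\gamma\sqrt k)$.

Along this edge the coefficient of $e$ changes linearly, by $2\sqrt2\,\gamma/k$ in all. The speed on the sphere with respect to that coefficient is at most $\sqrt2$. Divide the edge into $\lceil4\gamma/(k\delta)\rceil\le5\gamma/(k\delta)$ equal parts. Consecutive sequences are then δ-close, whence

$$\omega(F,\delta)\ge\frac{\sqrt2}{5}\,\frac{\delta\sqrt k}{\gamma^2}.$$

By the choice of $k$, this is the lower bound in (13).

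*The first upper bound.* The portrait attains it by Proposition 1, since $1-q\le\delta^2/2+\delta/\gamma\le2\delta/\gamma$.

*The second upper bound.* Let $P(S)$ be the set of acceptable vectors in $E_m$ of norm at most $3/\gamma$. Let $S'$ be δ-close to $S$, let $\psi\in P(S)$, and put $\tau=\min\{1,3\delta/\gamma\}$. The vector

$$(1-\tau)\psi+2\tau\varphi(S')$$

has norm at most $3/\gamma$, and its product with each $X_i'$ is at least $(1-\tau)^2+2\tau\ge1$. It therefore lies in $P(S')$, at distance at most $15\delta/\gamma^2$ from ψ.

The Steiner point of a compact convex set in $E_m$ belongs to the set and is $\sqrt m$-Lipschitz in the Hausdorff metric (see [5, 8]). Taking the Steiner point of $P(S)$ gives $\omega\le15\delta\sqrt m/\gamma^2$.

*The third upper bound.* We use the standard exponential smoothing of inequalities. Put $\lambda=2\ln2n$, and let $v$ minimize

$$\frac12\|v\|^2+\frac1{\lambda n\gamma^2}\sum_i\exp\{\lambda[1-(X_i,v)]\}.$$

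With $s_i=(X_i,v)$, the condition for a minimum is

$$v=\sum\alpha_iX_i,\qquad\alpha_i=\frac{\exp[\lambda(1-s_i)]}{n\gamma^2}. \tag{14}$$

We have $\sum\alpha_i\le(v,\varphi(S))\le\|v\|/\gamma$. Since $(s-1)\exp[\lambda(1-s)]\le1$ for all $s$,

$$\|v\|^2=\sum\alpha_is_i\le\sum\alpha_i+\gamma^{-2}.$$

It follows that $\|v\|\le2/\gamma$ and $\sum\alpha_i\le2/\gamma^2$. Then (14) gives $\exp[\lambda(1-s_i)]\le2n$, that is, $s_i\ge1/2$. Hence $F(S)=2v$ is a rule.

For δ-close sequences put $D=v-v'$ and $d_i=s_i-s_i'$. Then

$$\|D\|^2=\sum(\alpha_i-\alpha_i')(X_i,D)+\sum\alpha_i'(X_i-X_i',D).$$

The number $(X_i,D)$ differs from $d_i$ by at most $\delta\|v'\|\le2\delta/\gamma$. The difference $\alpha_i-\alpha_i'$ has sign opposite to that of $d_i$, and its absolute value is at most $\lambda(\alpha_i+\alpha_i')|d_i|$. Each term of the first sum is therefore at most

$$|\alpha_i-\alpha_i'|\left(\frac{2\delta}{\gamma}-|d_i|\right)\le\lambda(\alpha_i+\alpha_i')\frac{\delta^2}{\gamma^2}.$$

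Consequently

$$\|D\|^2\le\frac{4\lambda\delta^2}{\gamma^4}+\frac{2\delta}{\gamma^2}\|D\|,\qquad\text{so that}\qquad\|D\|\le\left(1+\sqrt{1+4\lambda}\right)\frac{\delta}{\gamma^2}.$$

This proves (13).

In the range of Proposition 9, the portrait is thus optimal in order of magnitude once both $m$ and $\ln n$ reach order $\gamma/\delta$. When $\ln n$ is the smallest of these three quantities, the optimal order is attained by (14). These are the equilibrium equations of the learning circuit (4) of [1], with its rectifying characteristic replaced by a multiple of an exponential one.

## LITERATURE CITED

1. V. N. Vapnik and A. Ya. Chervonenkis, On a Class of Perceptrons, Avtomatika i Telemekhanika, 25, No. 1 (1964).
2. B. E. Boser, I. M. Guyon, and V. N. Vapnik, A Training Algorithm for Optimal Margin Classifiers, Proc. Fifth Workshop on Computational Learning Theory (1992).
3. J. W. Daniel, The Continuity of Metric Projections as Functions of the Data, J. Approx. Theory, 12 (1974).
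4. P. Szeptycki and F. S. Van Vleck, Centers and Nearest Points of Sets, Proc. Amer. Math. Soc., 85 (1982).
5. R. A. Vitale, The Steiner Point in Infinite Dimensions, Israel J. Math., 52 (1985).
6. K. Przesławski and D. Yost, Continuity Properties of Selectors and Michael's Theorem, Michigan Math. J., 36 (1989).
7. P. Enflo, On the Nonexistence of Uniform Homeomorphisms between $L_p$-Spaces, Ark. Mat., 8 (1969).
8. Y. Benyamini and J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc. (2000).
9. A. Naor and Y. Rabani, On Lipschitz Extension from Finite Subsets, arXiv:1506.04398 (2015).
10. A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis, Optimal Approximation–Smoothness Tradeoffs for Soft-Max Functions, arXiv:2010.11450 (2020).
11. P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe, 12 (1963).
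12. G. Arzhantseva, E. Guentner, and J. Špakula, Coarse Non-Amenability and Coarse Embeddings, Geom. Funct. Anal., 22 (2012).
13. M. I. Ostrovskii, Low-Distortion Embeddings of Graphs with Large Girth, J. Funct. Anal., 262 (2012).
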